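# On the solutions selected by the Douglas-Rachford splitting method for absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yu and Han proposed a Douglas-Rachford splitting method for the absolute value equation (AVE) $Ax-|x|=b$ that covers the case $\|A^{-1}\|=1$, where there may be infinitely many solutions. We ask which solution the exact, unpreconditioned method selects. The map from starting point to limit is always a nonexpansive retraction onto the solution set $S^*$, and we prove a converse. After an almost isometric embedding into a higher dimension, every nonexpansive retraction onto a rational polytope is approximated arbitrarily well, on bounded sets, by such a limit map. In this sense the Fejér inequalities are the only restriction on the limit.

We then fix a rational polytope and a rational starting point at unit height above it. Unless P = PSPACE, the threshold accuracy for predicting the limit in polynomial time is exactly the radius of the set allowed by the Fejér inequalities. In particular, the projection of $x^0$ onto $S^*$ predicts the limit within $\operatorname{dist}(x^0,S^*)$, and improving this by any constant factor in polynomial time would imply P = PSPACE. In all the constructions, $A$ is arbitrarily close to the identity.

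## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) asks for a vector $x$ with
$$Ax-|x|-b=0. \tag{1.1}$$
Deciding solvability is NP-hard [17], whereas $\|A^{-1}\|<1$ guarantees a unique solution [18]. Norms are Euclidean or spectral unless indicated. See [13] for a survey, and [6] for recent bounds on the work needed to find a solution.

Chen, Yu and Han [7] treated the larger class $\|A^{-1}\|\le1$ by Douglas-Rachford splitting. With exact solves and the identity as preconditioner, their method is
$$x^{k+1}=\Big(1-\frac\gamma2\Big)x^k+\frac\gamma2A^{-1}(|x^k|+b),\qquad \gamma\in(0,2). \tag{1.2}$$
If the solution set $S^*$ is nonempty, the iterates converge to a point $x^\infty(x^0)\in S^*$. In the new case $\|A^{-1}\|=1$, the set $S^*$ need not be a single point. A natural improvement of the convergence theorem would say which solution is found.

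The convergence proof gives some information. Define the *Fejér set*
$$L(S,x^0)=\{p\in S:\ \|p-x'\|\le\|x^0-x'\|\ \text{ for all }x'\in S\}.$$
Then $x^\infty(x^0)\in L(S^*,x^0)$. In particular, with $P_{S^*}$ the projection onto $S^*$,
$$\|x^\infty(x^0)-P_{S^*}[x^0]\|\le\operatorname{dist}(x^0,S^*). \tag{1.3}$$
For Douglas-Rachford splitting on two subspaces much more is true: the limit is the projection onto the fixed point set [2]. Our purpose is to show that for the AVE the elementary information is already complete, in two senses.

- **Geometrically.** If additional variables and an arbitrarily small error are allowed, the limit maps are exactly the nonexpansive retractions (Theorem 3.1, for rational polytopes). Every point of the Fejér set can therefore be approached.
- **Computationally.** Let the starting point lie at unit height above a rational polytope. Unless P = PSPACE, no polynomial-time algorithm that reads $A$ and $b$ predicts the limit better, in the worst case, than the centre of the smallest ball containing the Fejér set (Theorem 4.2). Under the same hypothesis, the constant $1$ in (1.3) is optimal among polynomial-time predictions (Corollary 4.1).

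The closest earlier results concern other algorithms. Predicting the behaviour of simplex rules [1, 8], of the Lemke-Howson method [11] and of online gradient descent [5] is PSPACE-hard. Verifying first-order methods over parametric families of problems is NP-hard [20]. We know of no earlier publication that characterizes the limit maps of (1.2) or determines an optimal prediction error.

The difficulty in reaching the exact threshold is that a nonexpansive iteration cannot amplify a small signal. To end where a Fejér inequality is tight, it must carry out the whole computation while losing almost none of its distance to a solution. We achieve this by encoding an interactive proof [22] in a system of oscillators.

Section 2 reduces the construction of AVEs to that of monotone differential equations. Sections 3 and 4 contain the geometric and the computational results. Section 5 gives two examples, and Section 6 concludes.

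## 2 Preliminaries

We write $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, $x_+$ for the positive part and $[x,y]$ for a segment. Complex spaces carry the real inner product $\operatorname{Re}\sum\bar x_jy_j$. Polytopes are nonempty and bounded, and rational data are encoded in binary. A *retraction onto $S$* is a map into $S$ that fixes every point of $S$. By Kirszbraun's theorem, a nonexpansive map defined on a subset of a Euclidean space extends to a nonexpansive map on the whole space [3].

Put $\Psi(x)=A^{-1}(|x|+b)$. The following facts are standard.

**Lemma 2.1.** *Let $\|A^{-1}\|\le1$ and $S^*\ne\emptyset$. Then $x^\infty(\cdot)$ is a nonexpansive retraction onto $S^*$. For rational data, $P_{S^*}[x^0]$ can be computed in polynomial time.*

*Proof.* The map $\Psi$ is nonexpansive, so for $x^*\in S^*$,
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\tfrac{\gamma(2-\gamma)}4\|x^k-\Psi(x^k)\|^2. \tag{2.1}$$
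Hence a cluster point exists, is a solution, and is the limit. A pointwise limit of nonexpansive maps is nonexpansive.

The solutions are the minimizers of the convex quadratic $\|Ax-b\|^2-\|x\|^2$ subject to $Ax-b\ge\pm x$. Given one minimizer $x^*$, they are the feasible points with $(A^TA-I)(x-x^*)=0$ and $b^TA(x-x^*)=0$. Two convex quadratic programs thus give the projection, and these are solvable in polynomial time [15]. ∎

**Definition 2.1.** An *$\eta$-realization* of a polytope $S\subset\mathbb R^m$ consists of a rational AVE with $\|A^{-1}\|\le1$ and $\|A-I\|\le\eta$, and a rational affine map $\iota:\mathbb R^m\to\mathbb R^n$, such that
$$S^*=\iota(S),\qquad \|x-y\|\le\|\iota x-\iota y\|\le(1+\eta)\|x-y\|\quad\text{for all }x,y.$$

If $S$ has more than one point, then necessarily $\|A^{-1}\|=1$.

**Definition 2.2.** A map $F$ is an *LCP field* if there are a rational matrix $M$ with $\langle v,Mv\rangle\ge0$ for all $v$, a rational vector $q$ and a Lipschitz map $w$ such that, for all $u$,
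$$M\binom{u}{w(u)}+q=\binom{F(u)}{\nu(u)},\qquad 0\le w(u)\perp\nu(u)\ge0 .$$
The field *rests* at $u$ if $F(u)=0$ and $w(u)=0$.

Rational monotone linear maps are LCP fields. So is $C^T(Cu-c)_+$ for rational $C$ and $c$, with $w=(Cu-c)_+$ and $\nu=w-Cu+c$. The class is closed under sums, positive rational multiples, and the operation $F\mapsto E^TF(E\,\cdot)$ with $E$ rational.

An LCP field is Lipschitz. It is also monotone, since differences satisfy $\langle\Delta u,\Delta F\rangle\ge-\langle\Delta w,\Delta\nu\rangle\ge0$. Therefore a *trajectory* $\dot u=-F(u)$ and any Lipschitz curve $v$ satisfy
$$\|u(T)-v(T)\|\le\|u(0)-v(0)\|+\int_0^T\|\dot v+F(v)\|\,dt. \tag{2.2}$$
In particular, the distance from a trajectory to a zero of $F$ never increases.

We close the section by passing from trajectories to the iteration (1.2).

**Theorem 2.1.** *Let the LCP field $F$ rest on a rational polytope $P=\{u:Cu\le c\}$, and let $\eta>0$. Let the integer $\Gamma$ bound $1/\eta$, the Lipschitz constant of $w$ and the norms of the points of $P$. Then $P$ has an $\eta$-realization such that*
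$$\|x^\infty(\iota u(0))-\iota u^*\|\le\|u(\Gamma)-u^*\|+\eta$$
*for all $\gamma\in(0,2)$, all $u^*\in P$ and all trajectories with $\|u(0)\|\le\Gamma$. It can be computed in time polynomial in $\log\Gamma$ and the size of $M,q,C,c$.*

*Proof.* The trajectories stay in the ball of radius $3\Gamma$. By (2.2), adding $\mu C^T(Cu-c)_+$ to $F$ moves $u(\Gamma)$ by at most $\eta/2$, for a suitable $\mu>0$ of polynomial bit size. We assume this has been done. With $M$ and $q$ partitioned as in Definition 2.2, the inequality $M_{21}u+q_2\ge0$ then implies $u\in P$.

For a small rational $\varepsilon>0$, put $h=\varepsilon^3$, $a=4\Gamma\mathbf 1$, $D=\operatorname{diag}(I,\varepsilon^{-1}I)$, and
$$M'=DMD+\operatorname{diag}(0,I),\qquad q'=Dq-M'\binom a0,$$
$$A=(I-hM')^{-1}(I+hM'),\qquad b=-2h(I-hM')^{-1}q'.$$
The constants in $O(\cdot)$ below are independent of $\varepsilon$ and $\gamma$ and have polynomial bit size. Since $h\|M'\|=O(\varepsilon)$, we have $\|A-I\|=O(\varepsilon)$. Since $M'$ is monotone, $\|A^{-1}\|\le1$.

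Write any $x$ as $v-h\nu'$ with $0\le v\perp\nu'\ge0$. Then $|x|=v+h\nu'$, and
$$\Psi(x)-x=-2h(I+hM')^{-1}(M'v+q'-\nu'). \tag{2.3}$$
Define
$$X(u)=\big(u+a,\ \varepsilon w(u)-\varepsilon^2\nu(u)\big),\qquad \iota u=\big(u+a,\ -\varepsilon^2(M_{21}u+q_2)\big).$$
For $\|u\|\le3\Gamma$, formula (2.3) gives
$$\Psi(X(u))-X(u)=-2h(I+hM')^{-1}\big(F(u),\varepsilon w(u)\big). \tag{2.4}$$
On $P$ the maps $X$ and $\iota$ agree and (2.4) vanishes. Thus $\iota(P)\subseteq S^*$.

Conversely, let $v-h\nu'$ be any solution, and let $v^*-h\nu^*\in\iota(P)$. By (2.3),
$$\langle v-v^*,M'(v-v^*)\rangle=\langle v-v^*,\nu'-\nu^*\rangle\le0.$$
The term $\operatorname{diag}(0,I)$ in $M'$ forces $v=(u+a,0)$ for some $u$. Now $\nu'=M'v+q'\ge0$ gives $u\in P$, and the solution equals $\iota u$. Hence $S^*=\iota(P)$.

By (2.4), one step of (1.2) sends $X(u(t))$ to
$$X(u(t))-\gamma h\,\big(F(u(t)),0\big)+O(\gamma h\varepsilon).$$
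The point $X(u(t+\gamma h))$ has the same expansion, because $F$, $w$ and $\nu$ are Lipschitz. The steps are nonexpansive, so these errors at most add. Also $X(u)-\iota u=O(\varepsilon)$ on the ball.

Starting from $\iota u(0)$ and taking $k=\lceil\Gamma/(\gamma h)\rceil$, we obtain
$$\|x^k-\iota u^*\|\le\|u(k\gamma h)-u^*\|+O(\varepsilon)\le\|u(\Gamma)-u^*\|+O(\varepsilon).$$
By (2.1), the same bound holds for the limit. Finally, $\iota$ stretches distances by a factor between $1$ and $1+O(\varepsilon)$. An $\varepsilon$ of polynomial bit size meets all the requirements. ∎

## 3 A characterization of the limit map

In the next two lemmas, $R$ is a nonexpansive retraction of $\mathbb R^m$ onto a rational polytope $S$, and $\mathcal B\subset\mathbb R^m$ is bounded. We first approximate $R$ by a complementarity problem, using Minty's correspondence between nonexpansive maps and monotone sets [3].

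**Lemma 3.1.** *For every $\delta>0$ there are rational $B$, $c$, $W=-W^T$ and $\rho>0$ with the following properties. The solution $w(x)$ of*
$$0\le w\perp(B^TB+W+\rho I)w+c-B^Tx\ge0 \tag{3.1}$$
*is Lipschitz and vanishes on $S$. The map $\hat R(x)=x-2Bw(x)$ is nonexpansive, and $\|\hat R(x)-R(x)\|\le\delta$ on $\mathcal B$.*

*Proof.* For any such data the matrix in (3.1) is positive definite. Hence the solution exists, is unique and depends continuously on the data. Complementarity gives
$$\|B\Delta w\|^2+\rho\|\Delta w\|^2\le\langle B\Delta w,\Delta x\rangle .$$
Thus $w$ is Lipschitz and $\hat R$ is nonexpansive.

Take a finite $\delta/4$-net $\{x_j\}$ of $\mathcal B$. Put $a_j=(x_j+Rx_j)/2$ and $d_j=(x_j-Rx_j)/2$. Let $B$ have columns $d_j$, and set
$$c_j=\langle a_j,d_j\rangle,\qquad W_{ij}=\tfrac12\langle d_i+d_j,a_j-a_i\rangle .$$
Nonexpansiveness of $R$ gives $\langle a_i-a_j,d_i-d_j\rangle\ge0$, and $\langle a_j-x',d_j\rangle\ge0$ for $x'\in S$. The latter says that $B^Tx'\le c$, so $w(x')=0$.

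For $\rho=0$ and $x=x_j$, the vector $e_j$ solves (3.1), since its $i$th slack is $\frac12\langle a_i-a_j,d_i-d_j\rangle$. Comparing it with the solution $w$ for $\rho>0$ yields
$$\|Bw-d_j\|^2\le-\rho\langle w,w-e_j\rangle\le\rho/4.$$
Thus $\|\hat Rx_j-Rx_j\|\le\sqrt\rho$. Choose a rational $\rho$ with $\sqrt\rho\le\delta/4$.

Now perturb $B$, $W$ and $c$ to rational values, keeping $W$ skew-symmetric. As $S$ is bounded, a slight increase of $c$ preserves $B^Tx'\le c$ on $S$. For a small perturbation the error on the net is at most $\delta/2$, and so the error on $\mathcal B$ is at most $\delta$. ∎

It is not enough to follow $\dot u=\hat R(u)-u$, because the target $\hat R(u)$ changes as $u$ moves. Instead we keep many copies of the starting point and pass them through $\hat R$ one after another.

**Lemma 3.2.** *For every $\eta>0$ there are a rational matrix $E$ with $E^TE=I$, an LCP field $F$ resting on $ES$, and $T>0$ with the following property. For each $x\in\mathcal B$ there is a smooth curve $v$ with $v(0)=Ex$, $E^Tv(t)\in[x,Rx]$ and*
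$$\|v(T)-ERx\|+\int_0^T\|\dot v+F(v)\|\,dt\le\eta .$$

*Proof.* Let $N$ be a large fourth power, and apply Lemma 3.1 with $\delta=1/N$. On $(\mathbb R^m)^N$ define
$$F_0(u)=(u_1-\hat Ru_N,\ u_2-u_1,\ \dots,\ u_N-u_{N-1}).$$
Take $w=w(u_N)$, and let $\nu$ be twice the slack in (3.1). The quadratic form of the resulting matrix is at least
$$\tfrac12\|u_1-u_N\|^2+2\langle u_1-u_N,Bw\rangle+2\|Bw\|^2=\tfrac12\|u_1-u_N+2Bw\|^2 .$$
So $F_0$ is an LCP field. It rests at $(x',\dots,x')$ for $x'\in S$.

Let $Z_t$ be a Poisson variable with mean $t$, and put $\pi_k(t)=\Pr[Z_t\ge k]$. Then $\dot\pi_k=\pi_{k-1}-\pi_k$. Define
$$\bar v_k(t)=x+\pi_k(t)(Rx-x),\qquad T=N-N^{3/4},\qquad d=\sup_{x\in\mathcal B}\|Rx-x\|.$$
Only the first block of $\dot{\bar v}+F_0(\bar v)$ can be nonzero. It equals $Rx-\hat R\bar v_N$ and has norm at most $\delta+d\,\pi_N(t)$. Chebyshev's inequality gives $\pi_N(t)\le N/(N-t)^2$, and hence
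$$\int_0^T\|\dot{\bar v}+F_0(\bar v)\|\,dt\le1+dN^{1/4}.$$
At the final time,
$$\sum_{k=1}^N\|\bar v_k(T)-Rx\|^2\le d^2\,\mathbb E(N-Z_T)_+\le d^2(N^{3/4}+N^{1/2}).$$
Put $Ex=N^{-1/2}(x,\dots,x)$, $F(u)=N^{-1/2}F_0(N^{1/2}u)$ and $v=N^{-1/2}\bar v$. The point $E^Tv$ is the average of the $\bar v_k$, so it lies in $[x,Rx]$. Both errors tend to zero as $N\to\infty$. ∎

**Theorem 3.1.** *Let $S\subset\mathbb R^m$ be a rational polytope and let $R:\mathbb R^m\to\mathbb R^m$. The following are equivalent.*

1. *$R$ is a nonexpansive retraction onto $S$.*
2. *For every $\eta>0$ and every bounded set $\mathcal B$, there is an $\eta$-realization of $S$ such that*
$$\|x^\infty(\iota x)-\iota Rx\|\le\eta\qquad\text{for all }x\in\mathcal B,\ \gamma\in(0,2).$$

*Proof.* Assume 1, and apply Lemma 3.2 with $\eta/2$. By (2.2), the trajectory from $Ex$ is within $\eta/2$ of $ERx$ from time $T$ on. Apply Theorem 2.1 to $P=ES$ with $\eta/2$ and a large $\Gamma$, and compose its embedding with $E$.

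Assume 2. By Lemma 2.1, for $x,y\in\mathcal B$ we have $\|Rx-Ry\|\le(1+\eta)\|x-y\|+2\eta$ and $\operatorname{dist}(Rx,S)\le\eta$. If moreover $x\in S$, then $\|Rx-x\|\le\eta$. Letting $\eta\to0$ gives 1. ∎

**Corollary 3.1.** *Let $S\subset\mathbb R^m$ be a rational polytope, $x^0\in\mathbb R^m$ and $p\in L(S,x^0)$. For every $\eta>0$, some $\eta$-realization of $S$ has $\|x^\infty(\iota x^0)-\iota p\|\le\eta$ for all $\gamma\in(0,2)$.*

*Proof.* The map that fixes $S$ and sends $x^0$ to $p$ is nonexpansive. Extend it by Kirszbraun's theorem, compose with $P_S$, and apply Theorem 3.1. ∎

## 4 The threshold for predicting the limit

Section 3 leaves open the possibility that the limit can be located by an efficient computation on $A$ and $b$. We study this question in the following setting.

**Assumption 4.1.** $S$ is a rational polytope in $\mathbb R^m=\mathbb R^m\times\{0\}\subset\mathbb R^{m+1}$, and $x^0=(\bar x,1)$ for a rational point $\bar x\in S$. Realizations of $S$ are defined on $\mathbb R^{m+1}$.

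Fix an integer $K$ and a function $f:\{0,1\}^*\to\{1,\dots,K\}$ computable in polynomial space. We use Shamir's theorem [22], with public coins and perfect completeness, in the following form.

> For fixed $\epsilon>0$, one can compute from a string $\sigma$, in polynomial time, circuits $V_1,\dots,V_K$ on bits $\xi_1,\dots,\xi_{N_0}$ and a set $\mathcal C$ of indices. The bits are chosen in order, by a fair coin if the index is in $\mathcal C$, and otherwise by a prover who sees the earlier bits. Some prover always makes $V_{f(\sigma)}$ accept. For $i\ne f(\sigma)$, no prover makes $V_i$ accept with probability greater than $\epsilon$.

The next lemma turns this into a statement about convex functions on an orbit of unitary matrices. Its proof uses the polynomial test of [10], the derandomized squaring of [21], and an encoding like the quantum fingerprints of [4].

**Lemma 4.1.** *Fix $\epsilon\in(0,1/4)$. From $\sigma$ one can compute in polynomial time:*

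- *an integer $N$ and a set $\mathcal C\subseteq\{1,\dots,N\}$;*
- *a list of vectors $\mathbf k\in\mathbb Z^N$, defining $U(\theta)=\operatorname{diag}(e^{\mathrm i\langle\mathbf k,\theta\rangle})$, and a rational unit vector $s^0$;*
- *finite nonempty sets $\mathcal A_{ir}$ of rational vectors, for $1\le i\le K$ and $1\le r\le Q$, such that $\sum_r\mathcal A_{ir}$ consists of unit vectors.*

*The functions $g_i(s)=\sum_r\max_{a\in\mathcal A_{ir}}\langle a,s\rangle$ have the following properties.*

*(a) Let $i=f(\sigma)$. There is a random $\xi\in\{0,1\}^N$ such that each $\xi_j$ with $j\in\mathcal C$ is a fair coin independent of the earlier bits, and always*
$$g_i(U(\pi\xi)s)\ge\langle s^0,s\rangle\quad\text{for all }s.$$

*(b) Let $i\ne f(\sigma)$. There are smooth real functions $H_j(\theta_1,\dots,\theta_{j-1})$, bounded in modulus by $1$ together with their first partial derivatives, such that*
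$$g_i(U(\theta)s^0)_+\le4\epsilon+\sum_{j\in\mathcal C}H_j\cos\theta_j\quad\text{for all }\theta.$$

*Proof.* **Step 1: a test for acceptance.** Combine the $V_i$ into one circuit with $K$ outputs and $N_1$ NAND gates. Let $\mathbb F$ be the field whose order $Q$ is the least power of two with $\epsilon Q\ge2N_1$. Label the gates by distinct elements of $\mathbb F$, and let $Y_0$ be the monic polynomial with these roots.

Append to the $N_0$ bits a claimed value for each gate, and the bits of the coefficients of a polynomial $Y_4$ of degree less than $N_1$. This gives $\xi\in\mathbb F_2^N$. Let $Y_1,Y_2,Y_3$, of degree less than $N_1$, interpolate the claimed first inputs, second inputs and outputs of the gates.

For $r\in\mathbb F$, let $L_r\xi$ consist of $Y_1(r)$, $Y_2(r)$, $(Y_3+Y_0Y_4)(r)$ and the $K$ claimed outputs of the circuit. Append a zero bit if $K$ is odd. Then $L_r$ is an $\mathbb F_2$-linear map into $\mathbb F_2^k$, where $Q2^k$ is a square of polynomial magnitude. Call $\alpha\in\mathbb F_2^k$ *$i$-good* if its three field entries satisfy $\alpha_1\alpha_2=1+\alpha_3$ and its $i$th output bit is $1$.

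If $V_i$ accepts the first $N_0$ bits, take the true gate values. Then $Y_0$ divides $Y_1Y_2-1-Y_3$, so a suitable $Y_4$ makes every $L_r\xi$ $i$-good.

If $V_i$ rejects them, then for any appended bits either the claimed $i$th output is $0$, or $Y_1Y_2-1-Y_3-Y_0Y_4$ is a nonzero polynomial of degree less than $2N_1$. So at most $\epsilon Q$ of the $L_r\xi$ are $i$-good.

**Step 2: a test for integrality.** We construct a list $\mathcal V$ of vectors in $\mathbb Z^N$, of square length, such that $\varphi(\theta)=\operatorname{avg}_{v\in\mathcal V}e^{2\mathrm i\langle v,\theta\rangle}$ satisfies
$$|\varphi(\theta)|\le\epsilon\quad\text{whenever the $\ell_1$-distance from $\theta$ to $\pi\mathbb Z^N$ is at least }\epsilon. \tag{4.1}$$
Start with $e_1,\dots,e_N$ and $4N^2-N$ zeros. For such $\theta$, some $\theta_j$ is at least $\epsilon/N$ away from $\pi\mathbb Z$. Pairing $e_j$ with a zero gives $1-|\varphi|\ge\epsilon^2/(5N^4)$.

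On any square number of vertices there is an explicit $8$-regular graph whose nontrivial normalized eigenvalues have modulus at most $5\sqrt2/8$ [9; 12, Theorem 8.2]. A fixed even power of it has square degree and eigenvalue bound $\epsilon/4$. Index its vertices by the list, and replace the list by the differences $v-v'$ along its directed edges. The new average $\varphi'$ obeys
$$|\varphi'|\le|\varphi|^2+\tfrac\epsilon4(1-|\varphi|^2).$$
Thus $1-|\varphi|$ grows by a factor of at least $1+\epsilon/2$ while $|\varphi|\ge\epsilon$, and the inequality $|\varphi|\le\epsilon$ is preserved. After $O(\log N)$ rounds we have (4.1), with a list of polynomial length.

**Step 3: the vectors.** Index the coordinates by $(r,\chi,v)\in\mathbb F\times\mathbb F_2^k\times\mathcal V$. Put $\mathbf k=\overline{L_r^T\chi}+2v$, where the bar denotes the $0$–$1$ representative. Let $s^0$ be the positive unit vector with equal entries. It is rational because the number of coordinates is a square.

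Let $a_{r\alpha}$ agree with $(-1)^{\chi\cdot\alpha}s^0$ in block $r$ and vanish elsewhere. Put $\mathcal A_{ir}=\{a_{r\alpha}:\alpha\text{ is }i\text{-good}\}$. Since $U(\pi\xi)s^0=\sum_ra_{r,L_r\xi}$, the successful prover and Step 1 give (a).

For (b), note that
$$Q\langle a_{r\alpha},U(\theta)s^0\rangle=\operatorname{Re}\Big[\varphi(\theta)\operatorname{avg}_\chi(-1)^{\chi\cdot\alpha}e^{\mathrm i\langle\overline{L_r^T\chi},\theta\rangle}\Big].$$
The last average has modulus at most $1$ and is $1$-Lipschitz for the $\ell_1$-norm. At $\theta=\pi\xi$ it is the indicator of $L_r\xi=\alpha$. Hence
$$g_i(U(\theta)s^0)\le\begin{cases}V_i(\xi)+2\epsilon&\text{if }\|\theta-\pi\xi\|_1<\epsilon\text{ modulo }2\pi\mathbb Z^N,\\ \epsilon&\text{if there is no such }\xi.\end{cases} \tag{4.2}$$

Let $W_j(\xi_1,\dots,\xi_j)$ be the largest acceptance probability of $V_i$ given the first $j$ bits. Then $W_0\le\epsilon$, and $W_j\le W_{j-1}$ for $j\notin\mathcal C$. For $j\in\mathcal C$ we have $W_j-W_{j-1}=(-1)^{\xi_j}\Delta_j(\xi_1,\dots,\xi_{j-1})$ with $|\Delta_j|\le1/2$. So for every $\xi$,
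$$V_i(\xi)\le\epsilon+\sum_{j\in\mathcal C}(-1)^{\xi_j}\Delta_j .$$
Average this over independent bits $\xi'_j$ with $\Pr[\xi'_j=1]=\sin^2(\theta_j/2)$, and set $H_j=\mathbb E\Delta_j(\xi')$. These functions have the stated bounds, and
$$\epsilon+\sum_{j\in\mathcal C}H_j\cos\theta_j\ge\mathbb EV_i(\xi')\ge0.$$
In the first case of (4.2) we have $\Pr[\xi'\ne\xi]\le\epsilon$, so $\mathbb EV_i(\xi')\ge V_i(\xi)-\epsilon$. This proves (b). ∎

We now build a field that turns a unit vector into $e_{f(\sigma)}$ with almost no loss of length. The vector $s$ runs along the orbit of $U$. Auxiliary oscillators $y$ can imitate the terms $H_j\cos\theta_j$, and so keep the constraints of the wrong answers almost inactive. They cannot do this for the right answer, because they cannot anticipate a coin. The right answer then turns the state by small angles, a device familiar from counterexamples for alternating projections [14].

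**Lemma 4.2.** *Fix $\eta>0$. From $\sigma$ one can compute in polynomial time an LCP field $F$ in variables $(z,s,\hat y)$ with $z\in\mathbb R^K$, a rational unit vector $s^0$, an integer $T$ and a Lipschitz bound for $w$, such that:*

1. *$F$ rests at $0$, and $F(z,0,0)=0$ for all $z\ge0$;*
2. *the trajectory from $(0,s^0,0)$ is within $\eta$ of $(e_{f(\sigma)},0,0)$ at time $T$.*

*Proof.* Fix a rational $\beta\in(0,1)$ with $2\sqrt{K+1}\,\beta\le\eta$. Fix an integer $J\ge400\beta^{-4}$, and put $\epsilon=J^{-2}$ and $\varrho=\sqrt{1+\beta^2}$. Choose angles $\pi/2>\phi_0>\dots>\phi_J>0$ with gaps at most $2/J$ and rational tangents $\kappa_\ell$, where $\kappa_0=1/\beta$ and $\kappa_J=\beta$. Apply Lemma 4.1 with this $\epsilon$, and write $*$ for the index $f(\sigma)$. Each $g_i$ is positively homogeneous and $1$-Lipschitz.

**Step 1: the field.** Fix $i$. Given $s$ and $\zeta\in\mathbb R$, let $((w_{ra}),\lambda)$ be the projection of $((\langle a,s\rangle)_{r,\,a\in\mathcal A_{ir}},-\zeta)$ onto the cone
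$$\Big\{w\ge0,\ \lambda\ge0:\ \sum_aw_{ra}=\lambda\text{ for every }r\Big\}.$$
The optimality conditions are
$$0\le w_{ra}\perp w_{ra}-\langle a,s\rangle+m_r\ge0,\qquad 0\le\lambda\perp\lambda+\zeta-\sum_rm_r\ge0 .$$
We may take the Lipschitz multipliers $m_r=\max_a(\langle a,s\rangle-w_{ra})$. These are forced if $\lambda>0$, and are the smallest admissible ones if $\lambda=0$.

Split $m_r$ into its positive and negative parts, with slacks $\pm(\lambda-\sum_aw_{ra})$. Then $\Phi_i(s,\zeta)=(\sum w_{ra}a,-\lambda)$ is an LCP field, with quadratic form $\sum w_{ra}^2+\lambda^2$. It rests at $0$. Its first component is $\lambda\bar a$ with $\|\bar a\|\le1$. The optimality conditions give
$$g_i(s)-\zeta\le(Q+1)\lambda,\qquad\text{and}\qquad\lambda\le g_i(s)-\zeta\ \text{ if }\lambda>0. \tag{4.3}$$

Put
$$\delta=\frac{\epsilon}{2\max\{1,\max\|\mathbf k\|_1\}},\qquad c=\frac{\epsilon\,(\delta/7)^N}{4(Q+1+16N)} .$$
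Choose an integer $Z>\max\{2/\epsilon,1/(c\beta)\}$, and set $\mu_\ell=Z^{-2\ell}$, $T_\ell=Z^{2\ell+1}$ and $T=T_J$. Then choose an even square
$$\omega\ge\max\{13/\delta,\ 5KJN(1+T)/(\beta^2\epsilon)\}.$$
Set $\omega_j=\omega^j$ and $\theta(t)=(\omega_1t,\dots,\omega_Nt)$, and write $U(\theta(t))=e^{\mathrm i\Omega t}$. All these numbers can be chosen with polynomial bit size.

For $1\le i\le K$, $1\le\ell\le J$ and $j\in\mathcal C$, introduce $y_{i\ell j}\in\mathbb C$. Let
$$\zeta_{i\ell}=\kappa_\ell z_i+\sum_j\operatorname{Re}y_{i\ell j},\qquad(\lambda_{i\ell}\bar a_{i\ell},-\lambda_{i\ell})=\Phi_i(s,\zeta_{i\ell}).$$
Consider the system
$$\begin{aligned}\dot z_i&=\sum_\ell\mu_\ell\kappa_\ell\lambda_{i\ell},\\ \dot s&=\mathrm i\Omega s-\sum_{i,\ell}\mu_\ell\lambda_{i\ell}\bar a_{i\ell},\\ \dot y_{i\ell j}&=(\mathrm i\omega_j-\omega_{j-1})y_{i\ell j}+\omega_j\lambda_{i\ell}.\end{aligned}$$
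Use the rationally rescaled variables $\hat y_{i\ell j}=(\mu_\ell/\omega_j)^{1/2}y_{i\ell j}$, and let $E_{i\ell}(z,s,\hat y)=(s,\zeta_{i\ell})$. The system becomes $\dot u=-F(u)$, where $F$ is a monotone linear map plus $\sum\mu_\ell E_{i\ell}^T\Phi_i(E_{i\ell}\,\cdot)$. So $F$ is an LCP field, and (4.3) gives assertion 1.

We analyse the trajectory from $(\beta\mathbf 1,s^0,0)$. Its norm does not increase and its coordinates $z_i$ do not decrease. Hence
$$z_i\ge\beta,\qquad\|s\|\le1,\qquad\|s\|^2+z_*^2\le\varrho^2. \tag{4.4}$$
Put $\tilde s=e^{-\mathrm i\Omega t}s$ and $p=\langle s^0,\tilde s\rangle$. In Steps 2–4 we fix $(i,\ell)$ and omit these indices from $\lambda$, $\zeta$ and $y$.

**Step 2: a general bound.** By (4.3) and (4.4),
$$\frac d{dt}\sum_j\frac{|y_j|^2}{2\omega_j}\le\lambda\sum_j\operatorname{Re}y_j\le\lambda\zeta\le\lambda(1-\lambda)\le1-\lambda .$$
Since $y(0)=0$, it follows that
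$$\int_0^t\lambda\le t. \tag{4.5}$$

**Step 3: the wrong answers.** Let $i\ne*$, and suppose that throughout $[0,t]$, with $t\le T$,
$$\operatorname{dist}(\tilde s,[0,s^0])\le\beta^2/4. \tag{4.6}$$
Put $d_j=y_j-H_j(\theta(t))e^{\mathrm i\omega_jt}$. Since $|\frac d{dt}H_j(\theta(t))|\le2\omega_{j-1}$, the variable $d_j$ satisfies the equation of $y_j$ with an extra term of modulus at most $3\omega_{j-1}$. Therefore
$$\frac d{dt}\frac{|d_j|^2}{2\omega_j}\le\frac{3|d_j|-|d_j|^2}{\omega}+\lambda\operatorname{Re}d_j\le\frac9{4\omega}+\lambda\operatorname{Re}d_j .$$
When $\lambda>0$, (4.3) and (4.4) give $\sum_j\operatorname{Re}y_j\le g_i(s)-\beta^2$. By (4.6) and Lemma 4.1(b), this implies
$$\sum_j\operatorname{Re}d_j\le4\epsilon+\beta^2/4-\beta^2\le-\beta^2/2 .$$
Sum over $j$ and integrate, using $|d_j(0)|\le1$. We get $\int_0^t\lambda\le5N(1+t)/(\beta^2\omega)$. By the choice of $\omega$,
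$$\sum_{i\ne*}\sum_\ell\mu_\ell\int_0^t\lambda_{i\ell}\le\epsilon. \tag{4.7}$$

**Step 4: the right answer.** Let $i=*$. We claim that there is $t_\ell\in[T_\ell/2,T_\ell]$ with
$$p(t_\ell)-\kappa_\ell z_*(t_\ell)\le2\epsilon. \tag{4.8}$$
Suppose not. Let $\mathcal G$ be the set of times at which every $\omega_jt$, $1\le j\le N$, is within $\delta$ of $2\pi\mathbb Z$. Each interval defined by the $j$th condition contains at least $\delta\omega/\pi-2\ge\delta\omega/7$ whole intervals of the next one. So $\mathcal G$ fills at least a fraction $(\delta/7)^N$ of each period $2\pi$. Since $T_\ell\ge32$, the set $\mathcal G'=\mathcal G\cap[T_\ell/2,T_\ell-1]$ has measure at least $(\delta/7)^NT_\ell/4$.

Take $\xi$ from Lemma 4.1(a), and put $\tau=\pi\sum_j\xi_j/\omega_j\le1$. Let $t\in\mathcal G'$. As $\omega$ is even, $\omega_j(t+\tau)$ is within $\delta+2\pi/\omega\le2\delta$ of $\pi\xi_j$ modulo $2\pi$. Thus $\|U(\theta(t+\tau))-U(\pi\xi)\|\le\epsilon$, and $g_*(s)\ge p-\epsilon$ at time $t+\tau$. By (4.3) and the failure of (4.8),
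$$\epsilon\le(Q+1)\lambda(t+\tau)+\sum_{j\in\mathcal C}\operatorname{Re}y_j(t+\tau). \tag{4.9}$$

On $[0,T_\ell]$, the function $y_j$ is the convolution of $\lambda 1_{[0,T_\ell]}$ with $\omega_jh_j$, where $h_j(t)=e^{(\mathrm i\omega_j-\omega_{j-1})t}1_{t\ge0}$. We show that
$$\|\mathbb E\,h_j(\cdot+\tau)\|_{L^1}\le5\pi/\omega_j\qquad(j\in\mathcal C). \tag{4.10}$$
The terms of $\tau$ with index greater than $j$ sum to at most $2\pi/\omega_{j+1}$. The total variation of $h_j$ is at most $\omega+2\le2\omega$. Deleting these terms therefore changes $h_j(\cdot+\tau)$ by at most $4\pi/\omega_j$ in $L^1$.

After the deletion, the expectation given $\xi_1,\dots,\xi_{j-1}$ is a translate of $\frac12(h_j+h_j(\cdot+\pi/\omega_j))$. The $L^1$-norm of this function is at most
$$\frac12\Big(\frac\pi{\omega_j}+\frac{1-e^{-\pi/\omega}}{\omega_{j-1}}\Big)\le\frac\pi{\omega_j}.$$
This proves (4.10).

Take expectations in (4.9) and integrate over $\mathcal G'$. By (4.10) and Young's inequality,
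$$\epsilon|\mathcal G'|\le(Q+1+16N)\int_0^{T_\ell}\lambda .$$
So $\int_0^{T_\ell}\lambda\ge cT_\ell$, and $z_*(T_\ell)\ge\beta+\beta cZ>\beta+1$. This contradicts (4.4), and (4.8) is proved.

**Step 5: turning the state.** Put $t_0=0$, so that (4.8) also holds for $\ell=0$. Let
$$\Pi_\ell=p\sin\phi_\ell+z_*\cos\phi_\ell .$$
Then $\Pi_0(0)=\varrho$ and $|\Pi_\ell|\le\varrho<3/2$. With $\Delta=\phi_{\ell-1}-\phi_\ell$, at time $t_{\ell-1}$ we have
$$\Pi_\ell=\Pi_{\ell-1}\cos\Delta-(p-\kappa_{\ell-1}z_*)\cos\phi_{\ell-1}\sin\Delta\ge\Pi_{\ell-1}-5\epsilon .$$

On $[t_{\ell-1},t_\ell]$, the pair $(*,\ell')$ contributes at least $\mu_{\ell'}\lambda_{*\ell'}(\kappa_{\ell'}\cos\phi_\ell-\sin\phi_\ell)$ to $\dot\Pi_\ell$. This is nonnegative for $\ell'\le\ell$. By (4.5), the pairs with $\ell'>\ell$ lower $\Pi_\ell$ by at most $\sum_{\ell'>\ell}\mu_{\ell'}T_\ell\le2/Z\le\epsilon$. By (4.7), the wrong answers lower it by at most $\epsilon$, as long as (4.6) has held.

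Thus, as long as (4.6) has held, $\Pi_\ell\ge\varrho-7\ell\epsilon\ge\varrho-7/J$ on $[t_{\ell-1},t_\ell]$. With (4.4) this gives
$$\|(\tilde s,z_*)-\varrho(s^0\sin\phi_\ell,\cos\phi_\ell)\|^2\le2\varrho(\varrho-\Pi_\ell)\le21/J<\beta^4/16 .$$
Since $0\le\varrho\sin\phi_\ell\le1$, inequality (4.6) holds strictly. By continuity it persists up to $t_J$.

Finally, $\varrho\cos\phi_J=1$, so $z_*(t_J)\ge1-\beta^2/4$. The squared distance of the state from the zero $(e_*,0,0)$ of $F$ is then at most
$$1+K\beta^2-2z_*(t_J)+1\le(K+1)\beta^2,$$
and it does not increase afterwards. Moving the initial $z$ from $\beta\mathbf 1$ to $0$ adds at most $\sqrt K\beta$ to the distance. This proves assertion 2. ∎

Combining this field with the one of Section 3 lets the computation choose among arbitrary points of the Fejér set.

**Theorem 4.1.** *Let Assumption 4.1 hold. Fix $p_1,\dots,p_K\in L(S,x^0)$, a number $\eta>0$, and a function $f:\{0,1\}^*\to\{1,\dots,K\}$ computable in polynomial space. From $\sigma$ one can compute in polynomial time an $\eta$-realization of $S$ such that*
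$$\|x^\infty(\iota x^0)-\iota p_{f(\sigma)}\|\le\eta\qquad\text{for all }\gamma\in(0,2).$$

*Proof.* The definition of $L(S,x^0)$, applied twice, gives $\|p_i-p_j\|^2\le\|\bar x-p_j\|^2+1\le2$. Hence the map that fixes $S\times\{0\}\subset\mathbb R^m\times\mathbb R^K$ and sends each $(\bar x,e_i)$ to $(p_i,0)$ is nonexpansive. As in Corollary 3.1, it extends to a nonexpansive retraction onto $S\times\{0\}$.

Apply Lemma 3.2 to this retraction, with accuracy $\eta/4$ and $\mathcal B=\{(\bar x,e_i)\}_i$. We obtain $F'$, $T'$ and $E=(E_1\ E_2)$, none of which depends on $\sigma$. Apply Lemma 4.2 with accuracy $\eta/4$ to obtain $F''$, $T''$ and $s^0$. With $\mathcal E=\operatorname{diag}(E_2,I,I)$, define
$$F(u,s,\hat y)=\mathcal EF''(E_2^Tu,s,\hat y)+\mu\,(F'(u),0,0).$$
This LCP field rests on $P=E_1S\times\{0\}\times\{0\}$. Start its trajectory at $(E_1\bar x,s^0,0)$.

On $[0,T'']$, compare it with $(E_1\bar x+E_2z(t),s(t),\hat y(t))$, built from the trajectory in assertion 2 of Lemma 4.2. The field $F'$ is bounded on this curve, independently of $\sigma$. So some $\mu>0$ of polynomial bit size makes the integral in (2.2) at most $\eta/4$. At time $T''$ the state is then within $\eta/2$ of $(E(\bar x,e_{f(\sigma)}),0,0)$.

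For the next $T'/\mu$ units of time, compare it with $(v(\mu t),0,0)$, where $v$ is the curve of Lemma 3.2 for the point $(\bar x,e_{f(\sigma)})$. The first summand of $F$ vanishes on this curve, because $E_2^Tv\ge0$. By (2.2), the trajectory ends within $3\eta/4$ of $(E_1p_{f(\sigma)},0,0)$.

Now apply Theorem 2.1 with accuracy $\eta/4$ and a sufficiently large $\Gamma\ge T''+T'/\mu$ of polynomial bit size. Compose its embedding with the isometry $(x,t)\mapsto(E_1x,ts^0,0)$. ∎

We can now determine the threshold. The last part of the proof is a pruning argument of the kind used for membership comparable sets [19].

**Theorem 4.2.** *Let Assumption 4.1 hold, and fix $\gamma\in(0,2)$. Let $r^*$ be the radius of the smallest ball containing $L(S,x^0)$.*

1. *If $r>r^*$, there are a rational point $c$ and $\eta>0$ such that $\|x^\infty(\iota x^0)-\iota c\|\le r$ for every $\eta$-realization of $S$.*
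2. *If $0\le r<r^*$ and $\eta>0$, then no polynomial-time algorithm finds a point within $r$ of $x^\infty(\iota x^0)$ for every $\eta$-realization of $S$, unless $\mathrm P=\mathrm{PSPACE}$.*

*Proof.* 1. The limit is $\iota p$ for some $p\in S$ with $\|p-x'\|\le(1+\eta)\|x^0-x'\|$ for all $x'\in S$. The sets of such $p$ are compact and decrease to $L(S,x^0)$ as $\eta\downarrow0$. Take $c$ close to the centre of the smallest ball, and $\eta$ small.

2. Suppose that there is such an algorithm. By decreasing $\eta$ we may assume $r+4\eta<r^*$. Let $p_1,\dots,p_K$ be an $\eta$-net of $L(S,x^0)$. No ball of radius $r+3\eta$ contains all the $p_i$. The same is true of the points $\iota p_i$, as one sees by projecting the centre onto the range of $\iota$ and pulling it back.

Let $f$ be any polynomial-space function with $K$ values, and run the algorithm on the realization from Theorem 4.1. Its output is within $r+\eta$ of $\iota p_{f(\sigma)}$, and is farther than $r+3\eta$ from some $\iota p_i$. By computing these distances to within $\eta$, we can name in polynomial time a value different from $f(\sigma)$.

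This suffices to evaluate a quantified Boolean formula. We maintain $K$ closed prenex formulas with equally many quantifiers, and a truth table that recovers the desired value from their values. Initially they are copies of the input. Substituting $0$ and $1$ for the leading variables gives $2K$ formulas, whose vector of truth values has $2^{2K}$ candidates.

While at least $K$ candidates remain, select $K$ of them. Let $f$ take the formulas and the selected candidates as input, and return the index of the true vector if it was selected, and $1$ otherwise. Discard the candidate whose index is named as wrong. The true vector is never discarded.

In the end fewer than $K$ candidates remain, so some $K$ coordinates distinguish them. The corresponding $K$ formulas determine the values of all $2K$, and we keep them and update the truth table. Each round removes one quantifier and makes a constant number of calls. Hence P = PSPACE. ∎

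**Corollary 4.1.** *Fix $\gamma\in(0,2)$ and $\vartheta\ge0$. Given a solvable rational AVE with $\|A^{-1}\|=1$ and a rational $x^0$, consider the problem of finding $\hat x$ with*
$$\|\hat x-x^\infty(x^0)\|\le\vartheta\operatorname{dist}(x^0,S^*).$$
*For $\vartheta\ge1$ it is solvable in polynomial time. For $\vartheta<1$ it is not, unless $\mathrm P=\mathrm{PSPACE}$.*

*Proof.* The first claim follows from (1.3) and Lemma 2.1. For the second, take $S=\operatorname{conv}\{0,e_1,\dots,e_m\}$ and $\bar x=0$. For $x'\in S$,
$$\|e_i-x'\|^2=1-2x'_i+\|x'\|^2\le1+\|x'\|^2.$$
So every $e_i$ lies in $L(S,x^0)$, and $r^*\ge\sqrt{1-1/m}$. In an $\eta$-realization, $\operatorname{dist}(\iota x^0,S^*)\le1+\eta$. Choose $m$ and $\eta$ with $\vartheta(1+\eta)<\sqrt{1-1/m}$, and apply Theorem 4.2. ∎

**Remark 4.1.** The exact iteration is an admissible run of the inexact method of [7] with the identity preconditioner. Our lower bounds therefore apply to any prediction that is valid for all such runs. The norm $\|A\,\cdot\|$ used in [7] gives the same thresholds, since $A$ is arbitrarily close to $I$. For the matrices of Theorem 2.1, (1.2) is also the relaxed Lions-Mercier iteration [16], with step $h$, for the monotone linear complementarity problem with data $M',q'$.

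## 5 Examples

**Example 5.1.** Let $S=[-1,0]$ and $R(x)=\max\{-|x|,-1\}$. By Theorem 3.1, for a single AVE the method acts almost as a mirror. It carries every starting point $\iota x$ with $0\le x\le1$ to within $\eta$ of $\iota(-x)$, although the nearest solution is $\iota(0)$.

The error $\eta$ cannot be removed from the theorem. The points $\iota(1)$ and $\iota(-1)$ are equally far from $\iota(0)$, while by (2.1) this distance must strictly decrease.

**Example 5.2.** Let $S=[-a,a]$ with $a>0$ rational, and let $x^0=(0,1)$. The Fejér inequalities reduce to $p^2+2a|p|\le1$, so
$$r^*=\min\{a,\ \sqrt{1+a^2}-a\}.$$
For $a\le1/\sqrt3$, the Fejér set is the whole segment. By Theorem 4.1, it is then PSPACE-hard to tell near which endpoint the method ends. As $a\to\infty$, the threshold decays like $1/(2a)$, in agreement with the fact that the limit is the projection when the fixed point set is affine.

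## 6 Conclusions

For $\|A^{-1}\|=1$, the analysis in [7] shows that the iteration (1.2) on a solvable AVE converges to a solution and never moves away from any solution. We have shown that, as a description of the limit, this is best possible in the following senses.

(i) Up to an almost isometric embedding and an arbitrarily small error on bounded sets, every nonexpansive retraction onto a rational polytope is a limit map.

(ii) Under Assumption 4.1, and unless P = PSPACE, the threshold for polynomial-time prediction is the radius of the Fejér set. Over all instances, the best polynomial-time constant in (1.3) is then exactly $1$.

These are worst-case statements. The constructions add variables, and the hard instances have exponentially separated time scales. The geometric result holds for every starting point, but we have determined the computational threshold only for starting points directly above the polytope. Its value for other starting points remains open.
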